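# Anytime-Valid Linear Models under Bounded Feedback and the Exact Cost of Regression Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential t- and F-tests based on group invariance remove nuisance coefficients at the cost of one degree of freedom each. Their guarantees can fail when past outcomes influence who is enrolled or treated next. We study Gaussian linear models in which the rule producing this feedback is unknown, but its total strength is at most K nats in a Rényi sense. We construct closed-form sequential t- and F-tests that are valid in finite samples, at all times, for every such design.

We then show that the t-test is asymptotically optimal. Suppose the experiment is in fact randomized, with p iid standardized sub-Gaussian covariates, n/p → t > 1 and standardized effect ξ. If K is bounded away from zero, K = o(p), and pξ² is of order K, then the largest expected log e-value attainable in the worst case over nuisance parameters is, to first order,

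$$\sup_{\kappa>0}\{p\xi^2J(t,\kappa)/2-K/\kappa\}.$$

Here pJ, given by a one-dimensional integral equation, replaces the classical degrees of freedom n − p. The formula yields a sharp detection threshold. Letting K grow after p, it also shows that each covariate costs log K observations.

**Keywords:** Anytime-Valid Inference, Adaptive Designs, e-processes, Confidence Sequences, Degrees of Freedom, Group Invariance, Rényi Divergence, Random Matrices

## 1 Introduction

### 1.1 Linear Models and Algorithmically Managed Experiments

Regression adjustment is attractive because it is cheap. In a randomized experiment with n units and p covariates, the information about a treatment effect is proportional to n − p, whatever the nuisance coefficients may be. Lindon et al. (2023) showed that this remains true under continuous monitoring. They integrate the nuisance parameters against the right-Haar measure and obtain exact sequential t- and F-tests.

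Their work has two motivations: experiments are increasingly managed by algorithms, and readers of published research often do not know how the data were collected. Their tests settle one part of both problems, the decision of when to stop. But an algorithm or a researcher who watches the outcomes can also redirect traffic, alter assignment probabilities, or change who is enrolled. We call this *feedback*.

### 1.2 Degrees of Freedom under Feedback

Feedback interacts badly with regression adjustment. The least squares weight on an early outcome depends on the covariates of later units. If those units were chosen in response to that outcome, the weight and the error are correlated. The invariance argument does not prevent this, because the rule selecting the units need not be invariant.

We therefore ask two questions. Can exact anytime-valid inference be retained when only a bound on the amount of feedback is known? If so, what becomes of n − p? We measure efficiency in an experiment that was in fact randomized, so that the answer is the price of being unable to rule feedback out.

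### 1.3 Contributions and Paper Outline

Section 3 answers the first question. Theorem 3.2 gives sequential t- and F-tests for Gaussian errors of unknown variance. They are valid for any number of covariates and any design with feedback at most K, and they do not use assignment probabilities.

Section 4 answers the second question for a scalar treatment, with iid standardized covariates whose number is proportional to n. Theorem 4.1 determines the optimal growth rate of e-values, including its constant, for budgets K = o(p) that are bounded away from zero. The converse applies even to fixed-n procedures that know the error variance. Our anytime-valid test attains it using an explicit recursion.

For fixed K, Corollary 4.2 identifies a threshold below which a true effect cannot be distinguished from feedback. The threshold is sharp as K grows, and it decreases exponentially in n/p. Corollary 4.3 gives the cost of log K observations per covariate. Proofs are in the appendix.

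## 2 Inference after Adaptive Data Collection - A Review

The tests of Lindon et al. (2023) combine the method of mixtures (Robbins, 1970) with likelihood ratios of maximal invariants. Their optional stopping properties are studied by Hendriksen et al. (2021). Without feedback, invariant likelihood ratios are optimal (Pérez-Ortiz et al., 2024) for the worst-case growth criterion of Grünwald et al. (2024). We use the same criterion.

When assignment probabilities are known, adaptive experiments can be analyzed by weighting (Hadad et al., 2021; Li and Zhao, 2026). When they are unknown, normal approximations follow from stability conditions on the design (Lai and Wei, 1982; Shen et al., 2026). The confidence ellipsoids of Abbasi-Yadkori et al. (2011) need no stability, but their projections on a single coefficient grow with the dimension. Such growth is unavoidable for worst-case designs (Khamaru et al., 2021; Lattimore, 2023).

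Three works are especially close to ours. Deshpande et al. (2018) remove the bias of least squares using recursively constructed predictable weights, and our instrument builds on that idea. Lin et al. (2023) ask how the difficulty of inference depends on the degree of adaptivity, which they measure by the number of adaptively chosen regressors. Their normal limit requires n to be much larger than p². Mikusheva and Sølvsten (2024) allow p proportional to n and correct the bias caused by linear feedback with finitely many lags. To our knowledge, the optimal constant under a budget on otherwise arbitrary feedback has not been determined before.

Our budget is borrowed from concentrated differential privacy (Bun and Steinke, 2016). Controlling selection bias by information goes back at least to Russo and Zou (2016), and changing measure by Hölder's inequality is standard (Atar et al., 2015). Used directly, these tools charge for feedback on the entire test statistic. We use the order of the observations to charge only for the part that depends on the future design. The resulting duality resembles the modulus of continuity arguments of Donoho (1994).

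## 3 Anytime-Valid Theory for Linear Models with Feedback

### 3.1 Notation

At step i, the regressors $w_i=(x_i,z_i)\in\mathbb R^{p+d}$ are chosen and we observe

$$y_i=x_i'\beta+z_i'\delta+\sigma\varepsilon_i, \tag{1}$$

where $\varepsilon_i\sim N(0,1)$ is independent of $w_i$ and the past. The parameters $\beta$ and $\sigma>0$ are nuisance parameters. We stack the first n observations into $Y_n,X_n,Z_n$ and $W_n=[X_n,Z_n]$. The Euclidean norm is $|\cdot|$.

Let $P_n$ be the projection onto the column space of $X_n$, let $P_n^\perp=I-P_n$, and let $\nu_n=n-\operatorname{rank}X_n$. Write

$$U_n=P_n^\perp Y_n/|P_n^\perp Y_n|,\qquad \mu_n=\mathbb E\chi_{\nu_n},$$

with both equal to zero when $\nu_n=0$. We have $\nu_n-1\le\mu_n^2\le\nu_n$. The *invariant filtration* is $\mathcal G_n=\sigma(W_n,U_n)$. We test $\delta=0$. Other null values $\delta_0$ are handled by replacing $Y_n$ with $Y_n-Z_n\delta_0$.

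A *design* $\pi$ is a sequence of conditional laws $\pi_i$ for $w_i$ given all earlier regressors and outcomes. It is *nonadaptive* if these laws do not depend on the outcomes. A *response mechanism* is any sequence of conditional laws for $y_i$ given $w_i$ and the past.

**Definition 3.1.** A design $\pi$ has *feedback at most K* if there is a nonadaptive design $\pi^\circ$, with $\pi_i\ll\pi_i^\circ$, such that $L_n=\prod_{i\le n}d\pi_i/d\pi_i^\circ$ satisfies

$$\mathbb E_{\pi^\circ}L_n^q\le e^{q(q-1)K} \tag{2}$$

for every n, every $q>1$, and every response mechanism.

Equivalently, the Rényi divergence of order q between the two laws of the data is at most qK. The analyst needs to know neither $\pi$ nor $\pi^\circ$, and $\pi^\circ$ need not be iid. Two examples are helpful.

- Suppose interim analyses select one of N prespecified nonadaptive plans, by any rule. Let $\pi^\circ$ select a plan uniformly. Then $L_n\le N$, so the feedback is at most $\log N$.
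- Suppose outcomes change the enrollment and assignment probabilities at step i by factors between $e^{-\epsilon_i}$ and $e^{\epsilon_i}$. Then the feedback is at most $\sum_i\epsilon_i^2/2$ (Bun and Steinke, 2016, Proposition 3.3, applied at each step).

### 3.2 Sequential t- and F-Tests

#### 3.2.1 Nonasymptotic Results

An *instrument* is a sequence $a_i\in\mathbb R^d$ in which $a_i$ is a function of $w_1,\dots,w_i$. Let $A_n$ have rows $a_1',\dots,a_n'$. Fix $\kappa>0$, and throughout write $c=1/(1+\kappa)$. Define

$$T_n=c\,\mu_n(Z_n+\kappa A_n)'U_n, \tag{3}$$

$$\mathcal I_n=c\{Z_n'P_n^\perp Z_n+\kappa A_n'P_n^\perp A_n+\kappa^2A_n'U_nU_n'A_n\}+\kappa A_n'P_nA_n. \tag{4}$$

For a standardized effect $\xi\in\mathbb R^d$ and a positive definite matrix $\Phi$, let

$$E_n(\xi)=\exp\left\{\xi'T_n-\tfrac12\xi'\mathcal I_n\xi-\frac K\kappa\right\}, \tag{5}$$

$$E_n^\Phi=\sqrt{\frac{\det\Phi}{\det(\Phi+\mathcal I_n)}}\exp\left\{\tfrac12T_n'(\Phi+\mathcal I_n)^{-1}T_n-\frac K\kappa\right\}. \tag{6}$$

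**Theorem 3.2.** *Assume (1) with $\delta=0$, and let the design have feedback at most K. Let $E_n$ be either (5) or (6), with any instrument. For all $\beta$ and $\sigma$, and every bounded stopping time $\tau$ of the invariant filtration, $\mathbb E E_\tau\le1$. In particular,*

$$\mathbb P[\exists n:E_n\ge\alpha^{-1}]\le\alpha.$$

**Corollary 3.3.** *Under (1) and feedback at most K, $1/E_n$ is a sequential p-value. The sets of $\delta_0$ for which $E_n$, computed from $Y_n-Z_n\delta_0$, is below $\alpha^{-1}$ form a $1-\alpha$ confidence sequence for $\delta$.*

The statistic (6) has the same form as the Gaussian-mixture statistic of Lindon et al. (2023). The score now averages the treatment with the instrument. The last term of (4) charges for any imbalance of the instrument on the covariates. A large $\kappa$ makes the toll $K/\kappa$ small, but makes imbalance expensive.

A good instrument should therefore resemble the treatment while ending nearly orthogonal to the covariates. The least squares residual $P_n^\perp Z_n$ would be ideal, but it is not an instrument, because its early entries depend on later covariates.

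#### 3.2.2 Asymptotic Results

From now on $d=1$, and we write $z$ and $a$ for the vectors $Z_n$ and $A_n$. Efficiency is evaluated in the following setting. Validity continues to be required under all designs with feedback at most K.

**Assumption R (randomized experiment).** The covariate entries $x_{ij}$ are iid. The treatments $z_i$ are iid and independent of the covariates. Both laws are fixed and sub-Gaussian, with mean zero and variance one, and the design is nonadaptive. As $p\to\infty$,

$$n/p\to t\in(1,\infty),\qquad 0<\xi=\delta/\sigma\to0,\qquad \liminf p\xi^2>0.$$

This includes centered and scaled Bernoulli assignment.

Let $g(s,\zeta)$ be the positive solution of

$$\frac1g=\zeta+\frac{s}{1+g}. \tag{7}$$

It is defined for $\zeta>0,\ s\ge0$, and also for $\zeta=0,\ s>1$. It is the Stieltjes transform of the Marchenko–Pastur law, evaluated at $-\zeta$. Let $\zeta(s)$ solve

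$$\zeta'(s)=-\frac1{c+g(s,\zeta(s))},\qquad \zeta(t)=0, \tag{8}$$

on $[0,t]$, and define

$$J(t,\kappa)=c\,\zeta(0).$$

**Proposition 3.4.** *Let $x_0=(t-1)/(1+\kappa)$. Then $J=J(t,\kappa)\le t$ is the unique solution of*

$$\int_{x_0}^{J}\left(1+\frac1x\right)e^{1/(\kappa x)}\,dx=\kappa x_0\,e^{1/(\kappa x_0)}. \tag{9}$$

*As $\kappa\to\infty$, $\kappa J$ increases to the solution $j(t)$ of*

$$\int_{t-1}^{j(t)}\frac{e^{1/x}}x\,dx=(t-1)e^{1/(t-1)}. \tag{10}$$

*For $t\ge3$ and $\kappa\ge1$,*

$$\left|J+\log\frac J{t-1}-\{t-\log(1+\kappa)\}\right|\le1. \tag{11}$$

We now construct the instrument for a planned sample size n. Put

$$s_i=ti/n,\qquad \lambda_i=p\zeta(s_i),\qquad \eta_i=\lambda_{i-1}-\lambda_i,\qquad G_i=W_i'W_i.$$

Fix a small constant $\gamma>0$. Let $R_i=(G_{i-1}+\lambda_iI)^{-1}$ if $G_{i-1}+\lambda_iI\succeq\gamma pI$, and let $R_i=0$ otherwise. Start from $u_0=\mathbf e$, the unit vector of the treatment coordinate in $\mathbb R^{p+1}$, and set

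$$u_i=u_{i-1}-\eta_iR_i(w_iw_i'-I)u_{i-1},\qquad a_i=w_i'u_i. \tag{12}$$

The recursion is preconditioned by a ridge matrix whose penalty falls to zero at the planned sample size. The instrument may be continued arbitrarily after time n. By Theorem 3.2, none of these choices affects validity.

**Theorem 3.5.** *Under Assumption R, fix $\kappa>0$ and use (12) with $\gamma$ sufficiently small. Then $\mathcal I_n/p\to J(t,\kappa)$ in $L^1$, and*

$$\mathbb E\log E_n(\xi)=\tfrac12p\xi^2\{J(t,\kappa)+o(1)\}-K/\kappa, \tag{13}$$

*uniformly in $\beta$ and $\sigma$.*

#### 3.2.3 Example

Suppose there are ten observations per covariate and we wish to allow for 100 nats of feedback. Taking $\kappa=100$ multiplies the e-value by $e^{-1}$. Equation (9) gives $J(10,100)\approx5.7$, so the information is about $5.7p$, compared with $9p$ without feedback.

Setting $a=0$ gives the direct Hölder correction of the usual test. At the same $\kappa$, its information is only $(n-p)/101\approx0.09p$.

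## 4 The Exact Cost of Regression Adjustment

### 4.1 The Optimal Growth Rate

Let $\mathcal E_{n,K}$ consist of all nonnegative statistics of the first n observations whose expectation is at most one whenever $\delta=0$ and the feedback is at most K. Define

$$\Gamma_n(K,\xi)=\sup_{E\in\mathcal E_{n,K}}\ \inf_{\beta,\sigma}\ \mathbb E\log E,$$

where the expectation is taken in the randomized experiment with $\delta=\sigma\xi$. The competitors need not be linear, invariant or anytime-valid.

**Theorem 4.1.** *Under Assumption R, suppose $K/(p\xi^2)\to k\in(0,\infty)$. Then*

$$\frac{\Gamma_n(K,\xi)}{p\xi^2}\longrightarrow\sup_{\kappa>0}\left\{\frac{J(t,\kappa)}2-\frac k\kappa\right\}. \tag{14}$$

*The limit is the same if $\sigma$ is known. It is approached arbitrarily closely by the e-process (5) with instrument (12), and it is positive if and only if $2k<j(t)$.*

Thus neither anytime validity nor an unknown variance has a first-order cost at the planned sample size.

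The least favorable design uses the same recursion as the optimal instrument. Before each unit arrives, it computes a ridge regression of the past errors on the past regressors, with coefficient vector $h_i$. It then slightly correlates the new unit's regressors along $h_i$ with those along $u_{i-1}$. This changes the errors by approximately a multiple of $W_nu_n-a$. The component of $W_nu_n$ in the span of the covariates is absorbed by the unknown $\beta$, and the remaining component imitates a treatment effect.

### 4.2 The Detection Threshold and the Cost per Covariate

**Corollary 4.2.** *Under Assumption R, fix $K>0$ and let $\xi=h/\sqrt p$ for a constant $h>0$.*

*(i) If $h^2\le2K/j(t)$, then the randomized experiment with $\sigma=1$ and $\beta\sim N(0,I)$ is within total variation $o(1)$ of a mixture of null experiments with feedback at most K. Every test of level $\alpha$ over those null experiments therefore has worst-case power at most $\alpha+o(1)$.*

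*(ii) Fix $\epsilon>0$ and let $h^2=(1+\epsilon)2K/j(t)$. For a sufficiently large fixed $\kappa$, the e-process of Theorem 3.5 satisfies*

$$\lim_{K\to\infty}\liminf_{p\to\infty}\mathbb P[E_n(\xi)\ge\alpha^{-1}]=1.$$

The threshold effect is $\sigma\sqrt{2K/(pj(t))}$. For the direct Hölder correction, $j(t)$ is replaced by $t-1$. The difference is large: (10) gives $j(2)\approx5.0$, $j(5)\approx520$, and $j(t)\sim te^t$ as $t\to\infty$.

**Corollary 4.3.** *Under Assumption R, let K be fixed and $n\xi^2\to H\in(0,\infty)$. Write $\Gamma(t,K,H)=\lim\Gamma_n(K,\xi)$. If now $K\to\infty$ and $t/\log K\to r\in(0,\infty)$, then*

$$\Gamma(t,K,H)\longrightarrow\frac H2\left(1-\frac1r\right)_+.$$

In this iterated limit the growth rate is $\xi^2(n-p\log K)_+/2$. Without feedback it is $\xi^2(n-p)/2$.

## 5 Discussion

Exact sequential regression adjustment survives an undisclosed, bounded amount of feedback. Since K enters (5) and (6) only through the factor $e^{-K/\kappa}$, an analyst who fixes the tuning in advance can report the largest budget under which a finding stays significant. This requires the regressors in their order of arrival, in addition to the usual regression output.

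The results have limits. Finite-sample validity requires Gaussian errors. Optimality is proved at a planned sample size, for independent standardized covariates and K = o(p). It is relative to the whole class in Definition 3.1, which permits feedback on enrollment as well as assignment. Knowing that enrollment is exogenous may allow a better test. Finally, Theorem 4.1 covers growing budgets, whereas the total variation statement in Corollary 4.2(i) is proved for fixed K.

## A Appendix

### A.1 Proof of Theorem 3.2 and Corollary 3.3 - Validity under feedback

Fix $\beta,\sigma$ and put $\varepsilon_i=(y_i-x_i'\beta)/\sigma$. Let $\mathbb E^\circ$ denote expectation under the null with the nonadaptive design $\pi^\circ$.

The residual vector at an earlier time is obtained by truncating the current residual vector and projecting it. Hence $\mathcal G_n$ is increasing. Under $\mathbb E^\circ$, given $W_n$, the variables $P_n\varepsilon$, $|P_n^\perp\varepsilon|\sim\chi_{\nu_n}$ and $U_n$ are independent.

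Fix $\xi$, and in this subsection write $z=Z_n\xi$ and $a=A_n\xi$. The process

$$M_n(a)=\exp(a'\varepsilon-|a|^2/2)$$

is the likelihood ratio of the response mechanism that adds $\sigma a_i$ to the mean of $y_i$. The same holds with z in place of a. Consequently $\Lambda_n=\mathbb E^\circ[M_n(z)\mid\mathcal G_n]$ is a $\mathcal G_n$-martingale with mean one. Integrating over $P_n\varepsilon$ and applying Jensen's inequality to $|P_n^\perp\varepsilon|$ gives

$$\log\Lambda_n\ge\mu_nz'U_n-\tfrac12|P_n^\perp z|^2.$$

Gaussian concentration for the norm gives $\mathbb E e^{x(\chi_{\nu_n}-\mu_n)}\le e^{x^2/2}$ for every real x. Therefore

$$\log\mathbb E^\circ[M_n(a)^{-\kappa}\mid\mathcal G_n]\le\frac\kappa2|P_n^\perp a|^2+\frac{\kappa(1+\kappa)}2|P_na|^2-\kappa\mu_na'U_n+\frac{\kappa^2}2(a'U_n)^2.$$

Let $D_n=e^{K/\kappa}E_n(\xi)$, which is $\mathcal G_n$-measurable. Comparing the last two displays with (3) and (4) yields

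$$D_n^{1+\kappa}\,\mathbb E^\circ[M_n(a)^{-\kappa}\mid\mathcal G_n]\le\Lambda_n. \tag{15}$$

Let $\tau\le N$ be a $\mathcal G_n$-stopping time and put $q=1+1/\kappa$. By Hölder's inequality,

$$\mathbb E D_\tau=\mathbb E^\circ[L_\tau D_\tau]\le\left\{\mathbb E^\circ[L_\tau^qM_\tau(a)]\right\}^{1/q}\left\{\mathbb E^\circ[D_\tau^{1+\kappa}M_\tau(a)^{-\kappa}]\right\}^{1/(1+\kappa)}.$$

Summing (15) over the events $\{\tau=n\}\in\mathcal G_n$ bounds the second expectation by $\mathbb E^\circ\Lambda_\tau=1$. The first is the mean of $L_\tau^q$ under $\pi^\circ$ and the shifted response mechanism. Under that law $L_n^q$ is a submartingale, so (2) bounds this mean by $e^{q(q-1)K}$. Thus $\mathbb ED_\tau\le e^{(q-1)K}=e^{K/\kappa}$, which proves the claim for (5).

Integrating (5) over $\xi\sim N(0,\Phi^{-1})$ gives (6), so the claim for (6) follows from Tonelli's theorem. For the time-uniform bound, stop at the earlier of N and the first crossing of $\alpha^{-1}$, apply Markov's inequality, and let $N\to\infty$.

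Subtracting $z_i'\delta_0$ from $y_i$ only relabels the response mechanisms, so it preserves Definition 3.1. Applying the theorem at the true $\delta_0$ proves Corollary 3.3. □

### A.2 Proof of Proposition 3.4 - The degrees of freedom formula

The function g is smooth on its domain, and the right side of (8) lies in $[-1/c,0)$. The backward solution therefore exists on $[0,t]$, is positive on $[0,t)$, and depends continuously on $\kappa$. Also $J\le t$.

Along the solution, put $x=c/g$ and $Y=sx/(c+x)$. Equations (7) and (8) become

$$cY=x-c\zeta,\qquad c\,d\zeta=-\frac{x}{1+x}\,ds.$$

Hence $c(1+x)\,dY=(1+x)\,dx+x\,ds$. Substituting $s=Y(1+c/x)$ and using $1-c=c\kappa$ gives

$$d\left(Ye^{1/(\kappa x)}\right)=-\frac1{c\kappa}\left(1+\frac1x\right)e^{1/(\kappa x)}\,dx.$$

At $s=t$ we have $(x,Y)=(x_0,t-1)$, and at $s=0$ we have $(x,Y)=(J,0)$. Integration gives (9). Its solution is unique because the integrand is positive.

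By comparison of solutions of (8), $\zeta(0)$ increases with $\kappa$. So does $\kappa J=(1-c)\zeta(0)$. Changing variables from x to $\kappa x$ in (9) and letting $\kappa\to\infty$ gives (10).

Finally, put $\omega=1/(\kappa x_0)$, so that $x_0+1/\omega=t-1$. The exponential in the integrand of (9) lies between 1 and $e^\omega$. Thus

$$t-1\le J+\log(J/x_0)\le t-1+(e^\omega-1)/\omega.$$

If $t\ge3$ and $\kappa\ge1$, then $\omega\le1$ and the last fraction is below 2. This proves (11). □

### A.3 Analysis of the instrument

We work under Assumption R with $\kappa$ fixed. For a random variable or vector, $O_*(r)$ means that every $L^m$ norm, $m<\infty$, is $O(r)$, uniformly in $i\le n$. We define $o_*(r)$ in the same way. A quantity that is both $O_*(r)$ and $o_P(r)$ is $o_*(r)$.

Along the solution of (8), write

$$g(s)=g(s,\zeta(s)),\qquad g_2(s)=-\partial_\zeta g(s,\zeta(s)),\qquad \eta(s)=\frac1{c+g(s)},$$

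$$V(s)=\exp\int_0^s\eta^2g_2,\qquad B=\int_0^t\eta^2(g-\zeta g_2)V. \tag{16}$$

Then $\eta_i=\eta(s_i)+o(1)$ uniformly in i, and B is continuous in $\kappa$.

We use the following standard sub-Gaussian bounds (Vershynin, 2018). For a fixed vector u and a fixed symmetric matrix M,

$$w_i'u=O_*(|u|),\quad |w_i|=O_*(\sqrt p),\quad w_i'Mw_i-\operatorname{tr}M=O_*(\|M\|_F),\quad \|W_n\|_{\rm op}=O_*(\sqrt p).$$

Expanding fourth moments also gives

$$\mathbb E[u'(w_iw_i'-I)M(w_iw_i'-I)u]=|u|^2\operatorname{tr}M+u'Mu+\sum_l(\mathbb Ew_{il}^4-3)M_{ll}u_l^2. \tag{17}$$

**Lemma A.1.** *For sufficiently small $\gamma$, the event $\Omega$ that $R_i\ne0$ for all $i\le n$ has probability tending to one. Moreover,*

$$\operatorname{tr}R_i=g(s_i)+o_*(1),\qquad p\operatorname{tr}R_i^2=g_2(s_i)+o_*(1).$$

*Proof.* We use two classical facts (Bai and Silverstein, 2010). If $i/p\to s$, the spectral distribution of $X_i'X_i/p$ converges in probability to a law $F_s$ with $\int(x+\zeta)^{-1}dF_s(x)=g(s,\zeta)$. If $s>1$, its smallest eigenvalue converges to $(\sqrt s-1)^2$.

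Take $i_0=\lfloor(1+t)p/2\rfloor$. With probability tending to one, the smallest singular value of $X_{i_0}$, the norm $|Z_{i_0}|$, and the norm $|P_{i_0}^\perp Z_{i_0}|$ all lie between fixed positive multiples of $\sqrt p$. For the last of these, apply the quadratic form bound conditionally on $X_{i_0}$. The block inverse formula then gives $G_{i_0}\succeq\gamma pI$ for small $\gamma$. This covers $i>i_0$. For $i\le i_0$, the ratio $\lambda_i/p$ is bounded below. Hence $\mathbb P(\Omega)\to1$.

Now take any sequence of indices with $s_i\to s$. By interlacing, the spectral distribution of $G_{i-1}/p$ tends to $F_s$. On $\Omega$, all eigenvalues of $(G_{i-1}+\lambda_iI)/p$ are at least $\gamma$, so both traces converge in probability. They are bounded, so they converge in every $L^m$. Compactness of $[0,t]$ gives uniformity in i. □

Write $\Delta_i=u_i-u_{i-1}$. These are martingale differences.

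**Lemma A.2.** *We have $u_i=O_*(1)$ and $\Delta_i=O_*(p^{-1/2})$. If a vector $r$ depends only on $w_1,\dots,w_{i-1}$ and $r=O_*(\varrho)$, then*

$$r'\Delta_i=O_*(\varrho/p). \tag{18}$$

*Furthermore,*

$$|u_i|^2=V(s_i)+o_*(1),\qquad d_i:=a_i-c\eta_iw_i'u_{i-1}=o_*(1).$$

*Proof.* Since $\|R_i\|_{\rm op}\le1/(\gamma p)$, the conditional $L^m$ norm of $\Delta_i$ is at most $C|u_{i-1}|/\sqrt p$. For $m\ge2$, the Burkholder and Minkowski inequalities give

$$\|u_i\|_{L^m}^2\le C+\frac Cp\sum_{l<i}\|u_l\|_{L^m}^2.$$

Gronwall's inequality proves the first two bounds. The identity

$$r'\Delta_i=-\eta_i\{(r'R_iw_i)(w_i'u_{i-1})-r'R_iu_{i-1}\}$$

proves (18).

The increments $2u_{i-1}'\Delta_i+|\Delta_i|^2$ of $|u_i|^2$ are therefore $O_*(1/p)$, so the martingale part of $|u_i|^2$ is $O_*(p^{-1/2})$. By (17) and Lemma A.1, their conditional means are

$$p^{-1}\{\eta(s_i)^2g_2(s_i)|u_{i-1}|^2+o_*(1)\}.$$

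Gronwall's inequality now compares $|u_i|^2$ with the solution of $V'=\eta^2g_2V$, $V(0)=1$.

Finally, (12) gives

$$d_i=\{1-\eta_i(c+w_i'R_iw_i)\}w_i'u_{i-1}+\eta_iw_i'R_iu_{i-1}.$$

The factor in braces is $o_*(1)$ because $w_i'R_iw_i=g(s_i)+o_*(1)$. The last term is $O_*(1/p)$. □

Let $u_n^x$ denote the first p coordinates of $u_n$, and define

$$b=W_nu_n-a,\qquad f=z+X_nu_n^x,\qquad v=a+cb.$$

The vector b is the part of $W_nu_n$ that depends on the future design. Its l-th entry is $w_l'(u_n-u_l)$. Thus, padding with zeros,

$$b=\sum_{i=1}^nW_{i-1}\Delta_i. \tag{19}$$

A subscript $<i$ denotes the first $i-1$ entries of a vector.

**Lemma A.3.** *The vectors a and b are $O_*(\sqrt p)$, and*

$$f=a+b+O_*(1),\qquad a'b=O_*(\sqrt p),\qquad \mathbb E|b|^2=p\{B+o(1)\}, \tag{20}$$

$$P_nv=o_*(\sqrt p),\qquad z'v=pJ+o_*(p),\qquad |a|^2+c|b|^2=pJ+o_*(p), \tag{21}$$

$$f_{<i}'W_{i-1}\Delta_i=O_*(1). \tag{22}$$

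*Proof.* The sizes of a and b follow from Lemma A.2. By (18) and Burkholder's inequality, $\mathbf e'u_n=1+O_*(p^{-1/2})$. Since $f-W_nu_n=(1-\mathbf e'u_n)z$, the first claim of (20) follows.

By (19), $a'b=\sum_i(W_{i-1}'a_{<i})'\Delta_i$. This is a martingale whose increments are $O_*(1)$ by (18), which proves the second claim.

The terms of (19) are orthogonal in $L^2$. Apply (17) with $M=R_iG_{i-1}R_i$. This matrix has operator norm $O(1/p)$, and

$$\operatorname{tr}(R_iG_{i-1}R_i)=\operatorname{tr}R_i-\lambda_i\operatorname{tr}R_i^2=(g-\zeta g_2)(s_i)+o_*(1). \tag{23}$$

Summing over i proves the third claim.

On $\Omega$, the recursion (12) gives the exact identity

$$(G_i+\lambda_iI)u_i-(G_{i-1}+\lambda_{i-1}I)u_{i-1}+\kappa w_ia_i=(1+\kappa)w_id_i.$$

Sum over i and multiply by c. Since $\lambda_n=0$ and $c\lambda_0=pJ$, we obtain

$$W_n'(v-\mathbf d)=pJ\,\mathbf e,\qquad \mathbf d=(d_1,\dots,d_n)'=o_*(\sqrt p).$$

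The first p coordinates give $P_nv=P_n\mathbf d$. The last coordinate gives the claim about $z'v$. Taking the inner product with $u_n$ gives $(a+b)'(a+cb)=pJ+o_*(p)$. These prove (21) on $\Omega$. Its complement is negligible by the moment bounds.

For (22), note that $W_{i-1}\Delta_i=O_*(1)$, so it suffices to bound $u_n'G_{i-1}\Delta_i$. Write $u_n=u_{i-1}+\Delta_i+\sum_{l>i}\Delta_l$. The first resulting term is $O_*(1)$ by (18). The second is $|W_{i-1}\Delta_i|^2=O_*(1)$. Since $G_{i-1}\Delta_i=O_*(\sqrt p)$, the third is a martingale with at most n increments, each $O_*(p^{-1/2})$ by (18). It is also $O_*(1)$. □

### A.4 Proof of Theorem 3.5 - The growth rate of the e-process

The statistics do not depend on $(\beta,\sigma)$ once $\xi$ is given, so take $\beta=0$ and $\sigma=1$.

By (20), $v=c(f+\kappa a)+O_*(1)$. Also $P_n^\perp f=P_n^\perp z$. Hence (21) gives

$$P_nf=-\kappa P_na+o_*(\sqrt p),\qquad \tilde v:=cP_n^\perp(z+\kappa a)=v+o_*(\sqrt p).$$

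In particular,

$$z'\tilde v=pJ+o_*(p),\qquad |\tilde v|^2=|a|^2+c^2|b|^2+o_*(p)\le pJ+o_*(p).$$

We have $P_n^\perp Y_n=P_n^\perp(\xi z+\varepsilon)$ and $\xi\to0$. Thus $|P_n^\perp Y_n|/\mu_n\to1$ in probability, and $a'U_n=O_P(1+\xi\sqrt p)$. Because $|a'U_n|\le|a|$, it follows that $(a'U_n)^2=o_*(p)$. Using $c\kappa^2+c\kappa=\kappa$,

$$\mathcal I_n=c|f|^2+c\kappa|a|^2+o_*(p)=|a|^2+c|b|^2+o_*(p)=pJ+o_*(p).$$

For $Y\sim N(m,I_\nu)$, we have $\mathbb E[Y/|Y|]=m\,\mathbb E[\{\chi^2_{\nu+2}(|m|^2)\}^{-1/2}]$ (Judge and Bock, 1978, Appendix B). Therefore $\mathbb E[T_n\mid W_n]=\varkappa_n\xi z'\tilde v$, where Jensen's inequality gives

$$\sqrt{\frac{\nu_n-1}{\nu_n+2+\xi^2|z|^2}}\le\varkappa_n\le1.$$

The lower bound tends to one in probability. Hence $\mathbb ET_n=p\xi\{J+o(1)\}$, which proves (13).

For later use, the same estimates give

$$\log E_n(\xi)=\tfrac12p\xi^2J-K/\kappa+\xi\tilde v'\varepsilon+o_P(p\xi^2). \tag{24}$$

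□

### A.5 Proof of Theorem 4.1 - The least favorable feedback

Theorems 3.2 and 3.5 show that the limit inferior in (14) is at least the stated supremum.

For the converse, take $\sigma=1$ known. Let Q be the law of the data in the randomized experiment with effect $\xi$ and nuisance coefficient $\beta^*\sim N(0,I)$. Let $\mathcal P$ be the set of mixtures of null laws with feedback at most K. For any valid e-value E and any $P\in\mathcal P$, the variational inequality for relative entropy gives $\mathbb E_Q\log E\le\mathrm{KL}(Q\|P)$. It therefore suffices to prove

$$\limsup\frac{\inf_{P\in\mathcal P}\mathrm{KL}(Q\|P)}{p\xi^2}\le\sup_{\kappa>0}\left\{\frac{J(t,\kappa)}2-\frac k\kappa\right\}. \tag{25}$$

Fix $\kappa>0$ and $\rho\in(0,1)$ with $\rho^2B<2k$. Choose $\epsilon>0$ such that $\rho^2B<2(1-\epsilon)k$.

**Step 1) Construct the design.** For each $\beta$, we define a design that computes $\varepsilon_l=y_l-x_l'\beta$ from past observations. At step $i\le n$, put $h_i=R_iW_{i-1}'\varepsilon_{<i}$ and

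$$\psi_i(w)=-\rho\xi\eta_i\,h_i'(ww'-I)u_{i-1}.$$

Let $\pi^\circ$ be the randomized design. Given the past, $\psi_i$ has mean zero under $\pi_i^\circ$. Denote its variance by $\tau_i^2$.

Clip $\psi_i$ to $[-\sqrt\xi,\sqrt\xi]$ and subtract the $\pi_i^\circ$-mean of the result. Call the resulting function $\bar\psi_i$. It has mean zero and variance at most $\tau_i^2$, and $|\bar\psi_i|\le2\sqrt\xi\le1/2$ for large p.

Draw $w_i$ with density $1+\bar\psi_i$ relative to $\pi_i^\circ$ as long as

$$\sum_{l\le i}\tau_l^2\le2(1-\epsilon)K\qquad\text{and}\qquad L_{i-1}\le\tfrac12\exp(K\xi^{-1/4}). \tag{26}$$

After the first failure of (26), and after time n, use $\pi^\circ$.

**Step 2) Verify the budget.** Consider any response mechanism. We always have $L_i\le\exp(K\xi^{-1/4})$ and $\mathbb E_{\pi^\circ}L_i=1$. These imply (2) for $q\ge\xi^{-1/4}$.

For $1<q<\xi^{-1/4}$ and $|x|\le2\sqrt\xi$, Taylor's theorem gives, for large p,

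$$(1+x)^q\le1+qx+\frac{q(q-1)x^2}{2(1-\epsilon)}.$$

Thus $L_i^q\exp\{-q(q-1)\sum_l\tau_l^2/(2(1-\epsilon))\}$ is a supermartingale under $\pi^\circ$, where the sum runs over the tilted steps up to i. The first condition in (26) now gives (2).

Each design therefore has feedback at most K. Mixing the corresponding null laws over $\beta\sim N(0,I)$ defines a law $P\in\mathcal P$.

**Step 3) Couple the nuisance parameters.** Under Q, write $Y_n=X_n\beta^*+\xi z+\varepsilon^*$. Define

$$\beta=\beta^*-\xi u_n^x,\qquad \varepsilon=\varepsilon^*+\xi f.$$

Then $Y_n=X_n\beta+\varepsilon$. Given $W_n$, the vectors $\beta$ and $\varepsilon$ are independent Gaussians with identity covariances and means $-\xi u_n^x$ and $\xi f$.

Under P, the triple $(W_n,\beta,\varepsilon)$ has density $L_n(W_n,\varepsilon)$ relative to the product of the randomized design and standard Gaussian laws. The data are the same function of this triple under both laws. By the data processing inequality,

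$$\mathrm{KL}(Q\|P)\le\tfrac12\xi^2\mathbb E|u_n^x|^2+\tfrac12\xi^2\mathbb E|f|^2-\mathbb E\log L_n(W_n,\varepsilon^*+\xi f). \tag{27}$$

Here and in the next step, expectations are under Q. The first term is $O(\xi^2)$. By (20) and (21),

$$\mathbb E|f|^2=p\{J+(1-c)B+o(1)\}.$$

**Step 4) Evaluate the log likelihood ratio.** Abbreviate $\psi_i(w_i)$ to $\psi_i$, so that $\psi_i=\rho\xi\,\varepsilon_{<i}'W_{i-1}\Delta_i$. Let $\psi_i^*$ and $h_i^*$ be the corresponding quantities computed from $\varepsilon^*$.

The $\psi_i^*$ are martingale differences in the filtration generated by $(w_i,\varepsilon_i^*)$. They are conditionally Gaussian given $W_n$, and $\psi_i^*=O_*(\xi)$. By (22),

$$\psi_i=\psi_i^*+O_*(\xi^2).$$

Using (19) and (20), we obtain

$$\mathbb E\sum_i\psi_i=\rho\xi^2\,\mathbb Eb'f=p\xi^2\{\rho B+o(1)\},\qquad \mathbb E\sum_i\psi_i^2=p\xi^2\{\rho^2B+o(1)\}. \tag{28}$$

Next, $\|R_iW_{i-1}'\|_{\rm op}\le(\gamma p)^{-1/2}$, so $h_i=h_i^*+O_*(\xi)$. Given $W_n$, the vector $h_i^*$ is centered Gaussian with covariance $R_iG_{i-1}R_i$, whose operator norm is $O(1/p)$. By (23),

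$$|h_i^*|^2=(g-\zeta g_2)(s_i)+o_*(1).$$

Now compute $\tau_i^2$ from (17) with $M=h_ih_i'$. Replacing $h_i$ by $h_i^*$ changes the right side of (17) by $o_*(1)$, and its last two terms are then $O_*(1/p)$. Lemma A.2 and (16) give

$$\sum_i\tau_i^2=p\xi^2\{\rho^2B+o_*(1)\}. \tag{29}$$

Clipping changes $\psi_i$ by at most $|\psi_i|^5/\xi^2=O_*(\xi^3)$. The centering constant is at most $C\xi^3|h_i|^5|u_{i-1}|^5=O_*(\xi^3)$ in absolute value. Consequently

$$\ell_i:=\log\{1+\bar\psi_i(w_i)\}=\psi_i-\tfrac12\psi_i^2+O_*(\xi^3)=\psi_i^*+O_*(\xi^2).$$

By Doob's inequality and $\liminf p\xi^2>0$,

$$\left\|\max_{i\le n}\Big|\sum_{l\le i}\ell_l\Big|\right\|_{L^2}\le C(\sqrt p\,\xi+p\xi^2)=O(K). \tag{30}$$

Equations (29) and (30) show that (26) holds at every step with probability tending to one. On that event, $\log L_n=\sum_i\ell_i$. Otherwise $\log L_n$ is a partial sum, so by (30) and the Cauchy–Schwarz inequality the complement contributes $o(K)$. From (28),

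$$\mathbb E\log L_n=p\xi^2\{\rho B-\rho^2B/2+o(1)\}.$$

Substitution in (27) bounds the left side of (25) by

$$\tfrac12\{J-cB+(1-\rho)^2B\}. \tag{31}$$

By continuity in $\rho$, this bound also holds when $\rho^2B=2k$.

**Step 5) Choose $\kappa$.** Take $\rho=1-c$, so that (31) equals

$$\tfrac12\{J-c(1-c)B\}.$$

The function $\kappa\mapsto(1-c)^2B$ is continuous. It tends to zero as $\kappa\to0$, because $0\le cB\le J\le t$ by (20) and (21).

If this function equals $2k$ for some $\kappa$, then the bound at that $\kappa$ is $J/2-k/\kappa$. Otherwise it is below $2k$ for every $\kappa$. In that case the bound is at most $J/2\le j(t)/(2\kappa)$, which tends to zero as $\kappa\to\infty$, while the supremum in (25) is nonnegative. This proves (25) in both cases.

Finally, the supremum is positive exactly when $\kappa J>2k$ for some $\kappa$. By Proposition 3.4, this is equivalent to $j(t)>2k$. □

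### A.6 Proofs of Corollaries 4.2 and 4.3

*Proof of Corollary 4.2.* For (i), we have $k=K/h^2\ge j(t)/2$, so the right side of (25) is zero. Since $p\xi^2=h^2$ is fixed, $\inf_{P\in\mathcal P}\mathrm{KL}(Q\|P)\to0$. Pinsker's inequality gives the total variation statement. The bound on power follows by averaging over $\beta$.

For (ii), choose $\kappa$ such that $(1+\epsilon)\kappa J>j(t)$. Then $h^2J/2-K/\kappa$ is a positive constant times K. In (24), the term $\xi\tilde v'\varepsilon$ is conditionally centered Gaussian, with variance at most $h^2J+o_P(1)$. Chebyshev's inequality shows that the limit superior of $\mathbb P[E_n(\xi)<\alpha^{-1}]$ is $O(1/K)$. □

*Proof of Corollary 4.3.* Theorem 4.1 gives

$$\Gamma(t,K,H)=\sup_{\kappa>0}\left\{\frac{HJ(t,\kappa)}{2t}-\frac K\kappa\right\}.$$

As $t\to\infty$, uniformly in $\kappa\ge1$,

$$\frac Jt=\left(1-\frac{\log(1+\kappa)}t\right)_++o(1).$$

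Indeed, if $1\le J\le t$, then $\log(J/(t-1))=O(\log t)$ in (11). If $J<1$, then (11) gives $t-\log(1+\kappa)\le2$.

Values $\kappa<K/H$ make the objective negative, since $J\le t$. All larger values give at most $(H/2)(1-1/r)_++o(1)$. The choice $\kappa=K\log K$ attains this limit. □
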